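\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The cost of gradients in stiff optimal control:\\ sharp exponents for convex gradient systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit stabilized methods integrate a linear diffusion problem of stiffness $\Lambda$ with about $\Lambda^{1/2}$ function evaluations, and their discrete adjoints are equally cheap. We show that this square-root law does not extend to the gradient of nonlinear control problems. We consider systems $\dot y=-\Lambda\nabla V(y)+u$ with bounded measurable controls and convex potentials with four bounded derivatives, and we count gradient evaluations and Hessian-vector products in the worst case over all dimensions. At a fixed small accuracy, and up to logarithmic factors, $\Lambda^{1/2}$ evaluations suffice for the state and the cost function. For the gradient with respect to the control, the necessary and sufficient number is $\Lambda^{5/6}$ for deterministic algorithms and $\Lambda^{3/4}$ for randomized ones. The lower bounds already hold for quartic polynomials, and the upper bounds are attained by explicit methods built on Chebyshev recurrences. A polynomial gap between the state and the gradient remains even for constant controls.
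\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we determine how many function evaluations are needed to compute the gradient in stiff optimal control problems of the form
\begin{equation}\label{eq:P}
\min_u\ J(u):=\Psi(y(1));\qquad \dot y(t)=-\Lambda\nabla V(y(t))+u(t),\quad t\in[0,1];\quad y(0)=0.
\end{equation}
Here $y$ is the state and $u$ the control, both with values in $\R^n$. The potential $V$ is smooth and convex, and $\Lambda\gg1$ measures the stiffness. Nonlinear diffusion equations with a distributed source have this structure after space discretization. The Jacobian is symmetric and negative semidefinite, which is the most favorable case for explicit stabilized integrators. The gradient of $J$ in $L^2(0,1;\R^n)$ is the costate $p$, given by
\begin{equation}\label{eq:costate}
\dot p(t)=\Lambda\nabla^2V(y(t))\,p(t),\qquad p(1)=\nabla\Psi(y(1)).
\end{equation}
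Computing $y$ and then $p$ for a given $u$ is the basic step of gradient methods and of forward-backward iterations.

One can obtain a gradient either by discretizing \eqref{eq:costate} or by differentiating a discretization of \eqref{eq:P}. For Runge-Kutta methods, the two routes agree when the state and costate schemes form a symplectic pair \cite{Hager00,SS16}. The second route costs a bounded multiple of the forward integration, by the cheap gradient principle of automatic differentiation \cite{BS83,GW08}. That principle concerns the derivative of a given program. It does not say how close this derivative is to $p$ when $\Lambda$ is large.

Standard explicit methods need a number of evaluations proportional to $\Lambda$ to be stable. Runge-Kutta-Chebyshev methods \cite{HoS80} lower this to $\bigo(\Lambda^{1/2})$ for a fixed number of time steps. Almuslimani and Vilmart \cite{AV21} carried them over to optimal control by deriving stable recurrences for the costate scheme, which they call the double adjoint. A whole forward-backward sweep then costs $\bigo(\Lambda^{1/2})$, and they name nonlinear diffusion as a natural application. Their convergence theorem concerns a fixed differential equation. It leaves open whether this cost is compatible with an error that is uniform in $\Lambda$. The square-root cost has been proved for related methods on quadratic and linear problems \cite{EVVZ21,AVZ26}, and the response of Chebyshev recurrences to a varying Hessian is studied in \cite{PT26}. The closest lower bounds for arbitrary algorithms that we know concern optimization, sampling and linear systems \cite{NY83,CDLLN23,DEM26}, and nonstiff initial value problems \cite{HM08}.

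We show that for \eqref{eq:P} no algorithm computes the gradient at the square-root cost, and we find the true exponents. Assume that $|u(t)|\le1$, that the derivatives of $V$ of orders two to four are bounded by one, and that $\nabla\Psi$ is bounded and Lipschitz. Fix a small accuracy and let the dimension be arbitrary. Up to logarithms, $\Lambda^{1/2}$ evaluations suffice for $y$ and $J(u)$. The worst-case number needed for $p$ is
\[
\Lambda^{5/6}\ \text{ for deterministic algorithms},\qquad
\Lambda^{3/4}\ \text{ for randomized algorithms}.
\]
The gradient is therefore polynomially more expensive than the function, and randomization gives a polynomial gain. For controls with $r$ bounded derivatives we prove a lower bound of order $\Lambda^{1/2+1/(4r+4)}$, and for constant controls one of order $\Lambda^{7/12}$. We do not claim that these bounds for smoother controls are sharp.

The proofs follow a simple picture. The costate detects displacements of the state of size $\Lambda^{-1/2}$. A bounded control of frequency $T$ produces oscillations of amplitude $1/T$. Convexity leaves room for a cubic term of size $(\Lambda T)^{1/2}$, which turns each oscillation into a lasting displacement of size $\Lambda^{1/2}T^{-5/2}$. The $T$ displacements add up to $\Lambda^{1/2}T^{-3/2}$ if they are parallel, and to $\Lambda^{1/2}T^{-2}$ if they are orthogonal. Random sampling can estimate the first sum but not the second. Hence frequencies up to $T=\Lambda^{2/3}$ must be resolved by a deterministic method, and up to $T=\Lambda^{1/2}$ by a randomized one, at a cost of $(\Lambda/T)^{1/2}$ per oscillation.

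Our lower bounds treat $V$ as a black box, in a dimension that grows with $\Lambda$. They make no claim about a particular partial differential equation. They concern the gradient, and not the task of finding a control with a nearly minimal cost.

The paper has three further sections. Section~\ref{sec:pre} fixes the cost model, states the main theorem and collects facts on convex gradient flows. Section~\ref{sec:upper} constructs and analyzes the two optimal methods. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Cost model and main result}

We write $|\cdot|$ for Euclidean norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and a subscript shows any dependence on a parameter. We always assume $\Lambda\ge2$. A problem $(V,u,\Psi)$, in any dimension $n$, is called \emph{admissible} if
\begin{enumerate}[(i)]
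\item $V$ is convex and $C^4$ on the ball $|y|\le4$, its derivatives of orders $2,3,4$ have operator norm at most $1$ there, and $V(0)=0$, $\nabla V(0)=0$;
\item $u$ is measurable and $|u(t)|\le1$;
\item $|\nabla\Psi|\le1$ and $\nabla\Psi$ is Lipschitz with constant $1$.
\end{enumerate}
Since $\ip{\nabla V(y)}{y}\ge0$, the state satisfies $|y(t)|\le1$.

In one \emph{evaluation}, an algorithm chooses a point $y$ of the ball and a vector $v$, and receives $V(y)$, $\nabla V(y)$ and $\nabla^2V(y)v$. The algorithm knows $n,\Lambda,u$ and $\Psi$. It may choose its evaluations and its output by any measurable adaptive rule. All other operations, including integrals of $u$ against scalar functions, are exact and free.

Let $q^{\rm det}(\Lambda,\eps)$ be the least $q$ for which a deterministic algorithm with at most $q$ evaluations returns, on every admissible problem, a function $\tilde p$ with $\|\tilde p-p\|_{L^2(0,1)}\le\eps$. Define $q^{\rm ran}(\Lambda,\eps)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every admissible problem.

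\begin{theorem}\label{th:main}
There is $\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$ and all sufficiently large $\Lambda$,
\begin{align*}
c\,\Lambda^{5/6}&\le q^{\rm det}(\Lambda,\eps)\le C_\eps\,\Lambda^{5/6}\log^2\Lambda,\\
c\,\Lambda^{3/4}&\le q^{\rm ran}(\Lambda,\eps)\le C_\eps\,\Lambda^{3/4}\log^2\Lambda.
\end{align*}
\end{theorem}

The upper bounds are Theorem~\ref{th:upper}, and the lower bounds are the case $r=0$ of Theorem~\ref{th:lower}.

\begin{remark}
An explicit Runge-Kutta integration with $q$ stages in total, followed by its double adjoint, is a deterministic algorithm with $2q$ evaluations. If $q=o(\Lambda^{5/6})$, it cannot approximate the gradient within $\eps_0$ on all admissible problems. This holds whatever the order, the internal stability and the rule for choosing steps and stages.
\end{remark}

\subsection{Convex gradient flows and the cost of the state}\label{sec:flows}

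We first extend the potential to the whole space. Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,3]$ and to $0$ on $[7/2,\infty)$. Let $\psi$ be smooth and convex, with $\psi=0$ on $[0,2]$ and $\psi''=1$ on $[3,\infty)$. The Hessian of $\psi(|y|)$ is at least $cI$ for $|y|\ge3$. Therefore
\[
\Phi(y):=\Lambda\big(\zeta(|y|)V(y)+C\psi(|y|)\big)
\]
is convex on $\R^n$ for a suitable $C$. It equals $\Lambda V$ for $|y|\le2$, and one evaluation of $\Phi$ takes at most one evaluation of $V$. After multiplying $\Lambda$ by an absolute constant, we may thus assume until the end of Section~\ref{sec:upper} that
\[
\dot y=-\nabla\Phi(y)+u,\qquad 0\preceq H(x):=\nabla^2\Phi(x)\preceq\Lambda I,\qquad \|\Phi^{(4)}(x)\|\le\Lambda\quad(x\in\R^n).
\]

Let $\varphi_t$ be the flow for $u=0$, and let $P_h=(I+h\nabla\Phi)^{-1}$ be the implicit Euler map. We use the following classical facts \cite[Prop.~2.6 and Thm.~3.2]{Bre73}. Two solutions with controls $u$ and $\tilde u$ satisfy $\frac{d}{dt}|y-\tilde y|\le|u-\tilde u|$. The maps $P_h$ and $I-P_h$ are nonexpansive, and for all $x,w\in\R^n$ and $t>0$,
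\begin{gather}
|x-P_hx|=h|\nabla\Phi(P_hx)|\le h|\nabla\Phi(x)|,\label{eq:prox}\\
|\nabla\Phi(\varphi_tx)|\le|\nabla\Phi(w)|+|x-w|/t.\label{eq:brezis}
\end{gather}
The point $P_hx$ minimizes $h\Phi(v)+\frac12|v-x|^2$, a function with condition number at most $1+h\Lambda$. For $|x|\le C$ and $h,\eta\le1$, Nesterov's method \cite[Sect.~2.2]{Nes04} computes it within $\eta$ with
\begin{equation}\label{eq:nesterov}
C\sqrt{1+h\Lambda}\,\log(\Lambda/\eta)
\end{equation}
evaluations. Together with the known error bound for the implicit Euler method (see \cite{NSV00}), this gives the square-root law for the state.

\begin{proposition}\label{prop:state}
For every $\eps\in(0,1)$, a deterministic algorithm with $C_\eps\Lambda^{1/2}\log\Lambda$ evaluations computes $y$ uniformly on $[0,1]$, and hence $J(u)$, within $\eps$ on all admissible problems.
\end{proposition}

\begin{proof}
Let $1/h$ be an integer and $t_k=kh$. Let $\bar u$ be equal to the mean $\bar u_k$ of $u$ on each step, and set $y_0=0$, $y_{k+1}=P_h(y_k+h\bar u_k)$. Let $\hat y$ be the piecewise linear interpolant, and let $\bar y=y_{k+1}$ on $(t_k,t_{k+1}]$. Multiplying the two equations by $\dot y$ and $\dot{\hat y}$, and using convexity and $\Phi\ge\Phi(0)$, we find that both derivatives have $L^2$ norm at most $1$. So $\nabla\Phi(y)$ and $\nabla\Phi(\bar y)$ have $L^2$ norm at most $2$, and $\|\bar y-\hat y\|_{L^2}\le h$. For $e=y-\hat y$, monotonicity gives
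\[
\ip{\dot e}{e}\le|\nabla\Phi(y)-\nabla\Phi(\bar y)|\,|\bar y-\hat y|+\ip{u-\bar u}{e}.
\]
When integrating the last term over a step, we may replace $e$ by $e-e(t_k)$. Each term then contributes at most $4h$ in total. Hence $|e(t_k)|\le4\sqrt h$ and $|e(t)|\le6\sqrt h$. Take $h$ of order $\eps^2$ and solve each step within $\eps h/2$ using \eqref{eq:nesterov}. These errors at most add up, because $P_h$ is nonexpansive.
\end{proof}

\subsection{Sensitivity of the costate}

The Hessian $H$ has a Lipschitz constant of order $\Lambda$, yet the costate depends on the trajectory with a constant of order $\Lambda^{1/2}$ only. The reason is a matrix form of Glaeser's inequality for nonnegative functions \cite{Gla63}. Write $|v|_x=\ip{H(x)v}{v}^{1/2}$.

\begin{lemma}\label{lem:glaeser}
For $x,a,v,w\in\R^n$ and $\delta=\sqrt\Lambda\,|a|$,
\begin{equation}\label{eq:glaeser}
|\ip{(H(x+a)-H(x))v}{w}|\le\delta\big(|v|_x|w|+|v|\,|w|_x\big)+\delta^2|v|\,|w|.
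\end{equation}
In particular, $|v|_{x+a}\le|v|_x+\delta|v|$.
\end{lemma}

\begin{proof}
Let $H'$ be the derivative of $H$ at $x$ in the direction $a$. For $\sigma>0$, Taylor's formula gives $0\preceq H(x\mp\sigma a)\preceq H(x)\mp\sigma H'+\frac12\sigma^2\delta^2I$. Thus $\pm H'\preceq\sigma^{-1}H(x)+\sigma\delta^2I$, and
\[
\ip{H'v}{w}^2\le\big(\sigma^{-1}|v|_x^2+\sigma\delta^2|v|^2\big)\big(\sigma^{-1}|w|_x^2+\sigma\delta^2|w|^2\big).
\]
The infimum over $\sigma$ of the right-hand side is $\delta^2(|v|_x|w|+|v||w|_x)^2$. The remainder $H(x+a)-H(x)-H'$ has norm at most $\delta^2/2$. This proves \eqref{eq:glaeser}, and the last claim is the case $w=v$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $y,\bar y$ be bounded measurable curves. Let $\dot p=H(y)p$ and $\dot{\bar p}=H(\bar y)\bar p$, with $p(1)=\bar p(1)$ of norm at most $1$. Then
\[
\sup_t|p(t)-\bar p(t)|\le4\sqrt\Lambda\,\|y-\bar y\|_{L^2}.
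\]
\end{lemma}

\begin{proof}
Fix $t$, and let $\dot w=-H(y)w$ on $[t,1]$ with $|w(t)|=1$. The energy identities give $|w|,|\bar p|\le1$, $\int|w|_y^2\le\frac12$ and $\int|\bar p|_{\bar y}^2\le\frac12$. With $\delta=\sqrt\Lambda|y-\bar y|$, Lemma~\ref{lem:glaeser} yields
\[
\ip{p(t)-\bar p(t)}{w(t)}=\int_t^1\ip{(H(\bar y)-H(y))\bar p}{w}
\le\int_t^1\Big(\delta(|\bar p|_{\bar y}+|w|_y)+2\delta^2\Big).
\]
So $|p(t)-\bar p(t)|\le\sqrt2\|\delta\|_{L^2}+2\|\delta\|_{L^2}^2$. This proves the claim if $\|\delta\|_{L^2}\le\frac12$. Otherwise use $|p-\bar p|\le2$.
\end{proof}

\section{Explicit stabilized methods for the gradient}\label{sec:upper}

By Lemma~\ref{lem:sens}, it is enough to compute the state within $\eps\Lambda^{-1/2}$. On each step we linearize the vector field and integrate the control exactly, as in exponential Rosenbrock methods \cite{HOS09}. The randomized method also samples the nonlinear remainder at one random time. Random sampling in time is a known remedy for irregular coefficients \cite{Ste90,EKKL19}.

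\subsection{A deterministic and a randomized method}

Let $1/h$ be an integer with $h\ge1/\Lambda$, and let $t_k=kh$.

\begin{algo}\label{algo}
Set $y_0=0$. For $k=0,\dots,1/h-1$, proceed as follows.
\begin{enumerate}
\item Compute $v_k$ with $|v_k-P_hy_k|\le1/\Lambda$. Put $g_k=\nabla\Phi(v_k)$, $H_k=H(v_k)$ and
\begin{gather*}
R(z)=\nabla\Phi(v_k+z)-g_k-H_kz,\\
z(\sigma)=e^{-\sigma H_k}(y_k-v_k)+\int_0^\sigma e^{-(\sigma-\tau)H_k}\big(u(t_k+\tau)-g_k\big)\,d\tau.
\end{gather*}
\item In the deterministic method, set $y_{k+1}=v_k+z(h)$. In the randomized method, draw $\sigma\in(0,h)$, independently of the past, with density $(\pi\sqrt{\sigma(h-\sigma)})^{-1}$, and set
\[
y_{k+1}=v_k+z(h)-\pi\sqrt{\sigma(h-\sigma)}\;e^{-(h-\sigma)H_k}R(z(\sigma)).
\]
\end{enumerate}
Then set $\tilde p(1)=\nabla\Psi(y_{1/h})$ and, for decreasing $k$,
\[
\tilde p(t)=e^{-(t_{k+1}-t)H(y_k)}\,\tilde p(t_{k+1}),\qquad t_k\le t<t_{k+1}.
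\]
Every exponential is replaced by the polynomial \eqref{eq:cheb} below.
\end{algo}

As in \cite{TE89}, we use the truncated Chebyshev expansion
\begin{equation}\label{eq:cheb}
e^{-\tau\lambda}\approx\sum_{j=0}^{s}\gamma_j(\tau)\,T_j(1-2\lambda/\Lambda),\qquad 0\le\tau\le h,\quad0\le\lambda\le\Lambda.
\end{equation}
Put $\theta=(h\Lambda)^{-1/2}\le1$. On the Bernstein ellipse with parameter $e^\theta$, the function $x\mapsto e^{-\tau\Lambda(1-x)/2}$ is bounded by $\exp(h\Lambda(\cosh\theta-1)/2)\le e$. Hence $|\gamma_j(\tau)|\le2e^{1-j\theta}$, and a degree $s\le C\sqrt{h\Lambda}\log\Lambda$ makes the error in \eqref{eq:cheb} at most $\Lambda^{-3}$.

With this replacement, $z(\sigma)$ has the form $\sum_{j\le s}T_j(I-2H_k/\Lambda)w_j$. The vectors $w_j$ involve only $y_k-v_k$, $g_k$ and integrals of $u$. Clenshaw's recurrence evaluates the sum with $s$ products by $H_k$. On each step, the whole function $\tilde p$ is also given by $s$ products. Including \eqref{eq:nesterov}, and as long as the $y_k$ stay bounded, the number of evaluations is at most
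\begin{equation}\label{eq:cost}
C\sqrt{\Lambda/h}\,\log\Lambda.
\end{equation}

\subsection{Stability and convergence}

\begin{theorem}\label{th:upper}
Let $\eps\in(0,1)$, and let $\Lambda$ be large enough depending on $\eps$. For suitable $h$, Algorithm~\ref{algo} achieves $\sup_t|\tilde p(t)-p(t)|\le\eps$ on every admissible problem,
\begin{enumerate}[(a)]
\item with $C_\eps\Lambda^{5/6}\log^{5/3}\Lambda$ evaluations for the deterministic method;
\item with $C_\eps\Lambda^{3/4}\log^{3/2}\Lambda$ evaluations and probability at least $2/3$ for the randomized method.
\end{enumerate}
\end{theorem}

Two lemmas prepare the proof. The first bounds the local error. We denote by $\varphi^u_k$ the exact controlled flow from $t_k$ to $t_{k+1}$.

\begin{lemma}\label{lem:local}
Suppose that $|g_k|\le G$ and $|y_k-v_k|\le hG$ for some $G\ge1$, and that $\mu:=G\sqrt{\Lambda h^3}$ is below a small absolute constant. Then both methods satisfy, for every value of $\sigma$,
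\[
|y_{k+1}-\varphi_k^u(y_k)|\le C\mu Gh.
\]
The randomized method also satisfies $|\E_\sigma\,y_{k+1}-\varphi_k^u(y_k)|\le C\mu^2Gh$.
\end{lemma}

\begin{proof}
We first use exact exponentials. Let $\|w\|^2=\ip{H_kw}{w}+|w|^2/h$, with dual norm $\|\cdot\|_*$. If $\dot w+H_kw=f$ on $[0,h]$, then $\frac{d}{dt}|w|^2+\|w\|^2\le\|f\|_*^2+2|w|^2/h$, so that
\begin{equation}\label{eq:energy}
\sup|w|^2+\int_0^h\|w\|^2\le C|w(0)|^2+C\int_0^h\|f\|_*^2.
\end{equation}
Write the exact solution starting from $y_k$ as $v_k+a(\sigma)$. Then
\[
\dot a+H_ka=u-g_k-R(a),\qquad \dot z+H_kz=u-g_k,\qquad a(0)=z(0).
\]
By monotonicity, $|a|$ and $|z|$ grow at rate at most $|u-g_k|\le2G$. They are thus bounded by $3hG$. Since $|w|\le\sqrt h\|w\|$, Lemma~\ref{lem:glaeser} gives
\begin{equation}\label{eq:Rlip}
\|R(w)-R(w')\|_*\le(6\mu+9\mu^2)\|w-w'\|\qquad\text{for }|w|,|w'|\le3hG.
\end{equation}
By \eqref{eq:energy}, $\int\|z\|^2\le Ch^2G^2$. Apply \eqref{eq:energy} to $a-z$, with $\|R(a)\|_*\le C\mu(\|z\|+\|a-z\|)$. For small $\mu$ the last term is absorbed, and
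\[
\sup|a-z|^2+\int_0^h\|a-z\|^2\le C(\mu Gh)^2.
\]
This settles the deterministic method.

Next let $\dot z_1+H_kz_1=-R(z)$ with $z_1(0)=0$. Applying \eqref{eq:energy} and \eqref{eq:Rlip} to $a-z-z_1$ gives $|a(h)-z(h)-z_1(h)|\le C\mu^2Gh$. The random correction in Algorithm~\ref{algo} has mean $z_1(h)$, which proves the second estimate. To bound the correction itself, note that $(\lambda+1/h)e^{-2\tau\lambda}\le2/\tau$ for $\lambda\ge0$ and $0<\tau\le h$. Hence
\[
\|z(\sigma)\|\le CGh\,\sigma^{-1/2},\qquad |e^{-(h-\sigma)H_k}f|\le C(h-\sigma)^{-1/2}\|f\|_*.
\]
The factor $\sqrt{\sigma(h-\sigma)}$ cancels both singularities, so by \eqref{eq:Rlip} the correction is at most $C\mu Gh$.

Finally, $R(0)=0$ and $R$ is $\Lambda$-Lipschitz in the Euclidean norm. Using \eqref{eq:cheb} therefore changes $y_{k+1}$ by at most $CGh\Lambda^{-2}$. This is at most $C\mu^2Gh$, because $h\ge1/\Lambda$.
\end{proof}

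The second lemma shows that $G$ is only logarithmic, although the control is rough.

\begin{lemma}\label{lem:slope}
If $y_0=0$ and $|y_{i+1}-\varphi_hy_i|\le2h$ for $0\le i<k$, then
\[
|y_k-P_hy_k|\le h\big(4\log_2(k+1)+2\big).
\]
\end{lemma}

\begin{proof}
Put $y_i=0$ for $i<0$. Let $k_j=k+1-2^j$ and $w_j=\varphi_{2^jh}\,y_{k_{j+1}}$ for $j\ge0$. The flow is nonexpansive, so $|y_{k_j}-w_j|\le2^{j+1}h$. By \eqref{eq:brezis},
\[
|\nabla\Phi(w_j)|\le|\nabla\Phi(w_{j+1})|+\frac{|y_{k_{j+1}}-w_{j+1}|}{2^jh}\le|\nabla\Phi(w_{j+1})|+4.
\]
Since $w_j=0$ once $2^{j+1}\ge k+1$, we get $|\nabla\Phi(w_0)|\le4\log_2(k+1)$. By \eqref{eq:prox} and the nonexpansiveness of $I-P_h$, we have $|y_k-P_hy_k|\le h|\nabla\Phi(w_0)|+|y_k-w_0|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $G=4\log_2(1/h)+3\le C\log\Lambda$. Both step sizes chosen below satisfy $h\ge1/\Lambda$ for large $\Lambda$, and $\mu G\to0$ as $\Lambda\to\infty$.

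We show by induction that $|y_{k+1}-\varphi_hy_k|\le2h$. If this holds for all earlier steps, Lemma~\ref{lem:slope} and \eqref{eq:prox} give the hypotheses of Lemma~\ref{lem:local}. Since $|\varphi_k^u(y_k)-\varphi_hy_k|\le h$ and $C\mu G\le1$, the bound follows for step $k$. So Lemma~\ref{lem:local} applies at every step, for every outcome of the random draws, and $|y_k|\le2$.

Let $e_k=y_k-y(t_k)$. The maps $\varphi_k^u$ are nonexpansive. For the deterministic method this gives $|e_k|\le C\mu G$. For the randomized method, split the local error into its conditional mean and a centered part. We obtain
\[
\E|e_{k+1}|^2\le(1+h)\,\E|e_k|^2+(1+h^{-1})(C\mu^2Gh)^2+(C\mu Gh)^2,
\]
and hence $(\E|e_k|^2)^{1/2}\le C(\mu^2G+\mu G\sqrt h)$.

Let $\bar y=y_k$ on $[t_k,t_{k+1})$. Since $\|\dot y\|_{L^2}\le1$, we have $\|y-\bar y\|_{L^2}\le h+(h\sum_k|e_k|^2)^{1/2}$. We apply Lemma~\ref{lem:sens}. The terminal value adds an error of at most $|e_{1/h}|$, and the use of \eqref{eq:cheb} adds at most $C\Lambda^{-2}$. For $\mathcal E=\sup_t|\tilde p-p|$ we find
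\begin{align*}
\mathcal E&\le C\big(\Lambda^{1/2}h+G^2\Lambda h^{3/2}\big)&&\text{(deterministic)},\\
(\E\,\mathcal E^2)^{1/2}&\le C\big(\Lambda^{1/2}h+G^2\Lambda h^2+G^3\Lambda^{3/2}h^3\big)&&\text{(randomized)}.
\end{align*}
Up to rounding $1/h$, take $h=(c\eps/(\Lambda\log^2\Lambda))^{2/3}$ in the first case and $h=c\eps/(\Lambda^{1/2}\log\Lambda)$ in the second. The theorem follows from \eqref{eq:cost} and Markov's inequality.
\end{proof}

\section{Lower bounds for all methods}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $\eps_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item Let $r\ge0$ be an integer, and let $\Lambda$ be large enough depending on $r$. Consider the admissible problems in which $V$ is a convex polynomial of degree four, $\Psi$ is linear, and $u$ is smooth with $|u^{(i)}(t)|\le1$ for $0\le i\le r$. To compute $p$ within $\eps_0$ in $L^2$ on this class, deterministic and randomized algorithms need, respectively, at least
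\[
c_r\Lambda^{\frac12+\frac1{4r+3}}\qquad\text{and}\qquad c_r\Lambda^{\frac12+\frac1{4r+4}}\qquad\text{evaluations}.
\]
\item On the admissible problems with constant control, randomized algorithms need at least $c\Lambda^{7/12}$ evaluations for the same task when $\Lambda$ is large.
\end{enumerate}
\end{theorem}

We first show that filtering $N$ vectors through a stiff matrix costs about $N$ times as much as filtering one. We then build a control problem whose costate reveals $N$ such filtered vectors.

\subsection{Krylov spaces with many starting vectors}

Let $N\ge1$ be an integer, let $D\ge1$ and $S\ge2D$, and put $\rho=1-D/S$. The function
\[
\lambda(w)=S^2(w-\rho)(w^{-1}-\rho)
\]
vanishes at $w=\rho$ and maps the unit circle into $[D^2,4S^2]$. Let $\nu$ be the image under this map of the Poisson probability measure of the point $\rho$. Let $\nu'$ be a Gauss quadrature rule for $\nu$ that is exact up to degree $2NS$. We work in the finite-dimensional Euclidean space
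\[
B=L^2\big(\tfrac12\delta_0+\tfrac12\nu';\,\R^N\big).
\]
Let $X$ be multiplication by $\lambda$ on $B$, so that $0\preceq X\preceq4S^2I$. We identify the unit vectors $e_j$ of $\R^N$ with constant functions in $B$. Let $\Pi_j\in B$ be equal to $e_j$ at $\lambda=0$ and to zero elsewhere.

A \emph{Krylov space of length $q$} is a space $W=W_q$ obtained from
\[
W_0=\operatorname{span}(e_1,\dots,e_N),\qquad W_{i+1}=W_i+\R\,Xw_i,\quad w_i\in W_i,
\]
for any choice of the $w_i$. The proof of the next lemma combines a degree bound for minors, familiar from the McMillan degree \cite{Kai80}, with the classical Bernstein-Walsh argument.

\begin{lemma}\label{lem:sum}
If $W$ is a Krylov space of length $q\le NS/(4D)$, then
\[
\sum_{j=1}^N\dist(\Pi_j,W)^2\ge N/144.
\]
\end{lemma}

\begin{proof}
Carry out the same construction with vector polynomials in $\lambda$. The exterior product of any elements of $W_i$ has degree at most $i$. Indeed, each element of $W_{i+1}$ has the form $w+\gamma\lambda w_i$ with $w\in W_i$ and $\gamma\in\R$, and the factor $\lambda w_i$ occurs at most once in each nonzero term of the expanded product.

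If the claim fails, there is an $N\times N$ polynomial matrix $P$, with columns in $W$, whose Frobenius norm satisfies
\[
\|P(0)-I\|_F^2+\int\|P\|_F^2\,d\nu\le N/72.
\]
Here we used that $\nu'$ is exact for $\|P\|_F^2$. The matrix $P(0)$ has at most $N/18$ singular values below $1/2$. So for $k=\lceil N/2\rceil$ there are $N\times k$ matrices $U_1,U_2$ with orthonormal columns such that $f=\det(U_1^TPU_2)$ satisfies $|f(0)|\ge2^{-k}$. By the first paragraph, $\deg f\le q$.

The arithmetic-geometric mean inequality gives $|f|^{2/k}\le\|P\|_F^2/k$. By Jensen's inequality, $\int\log|f|\,d\nu\le-k\log6$. The function $w^qf(\lambda(w))$ is a polynomial in $w$, so the logarithm of its modulus is subharmonic. At $w=\rho$ this gives
\[
q\log\rho+\log|f(0)|\le\int\log|f|\,d\nu.
\]
Hence $2qD/S\ge q\log(1/\rho)\ge k\log3>N/2$, a contradiction.
\end{proof}

A general algorithm need not stay in a Krylov space. As in \cite{CDLLN23,DEM26}, we use high multiplicity and a random rotation to make other directions useless. We need a version of this reduction that preserves the total number of products.

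Let $\mathcal H=B^K$ for some $K\ge1$. Let $M_0$ act as $X$ on the first copy of $B$ and as zero on the others. Let $M_1,M_2,\dots$ be finitely many symmetric $K\times K$ block matrices whose blocks are multiples of the identity of $B$. We view $\mathcal H^m$ as a space of matrices with $m$ columns, on which the $M_i$ act from the left. We embed $\mathcal H$ as the first column, and we place the $e_j$ in the first copy of $B$.

\begin{lemma}\label{lem:haar}
Let $U$ be a uniformly random orthogonal map of $\mathcal H^m$. An algorithm receives $Ue_1,\dots,Ue_N$. It makes $q$ adaptive queries $v$, and for each it receives all the vectors $UM_iU^Tv$. Let $\mathcal Q$ be the span of the vectors $U^Tv$. If $m$ is large enough in terms of $q$ and $\dim\mathcal H$, then with probability at least $0.9$ there is a Krylov space $W$ of length $q$ such that
\[
\dist(z,\mathcal Q)\ge\dist(z,W^K)/\sqrt2\qquad\text{for all }z\in\mathcal H.
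\]
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm, and sample $U$ progressively. Let $E_i$ be the image under $U^T$ of the span of the data and of the first $i$ queries and answers. Given everything sampled so far, $U$ is uniform among the orthogonal maps with the prescribed restriction to $E_i$. The component of the next query orthogonal to $UE_i$ is therefore mapped by $U^T$ to a uniformly random direction in $E_i^\perp$. We generate this direction by projecting a fresh standard Gaussian element $g_{i+1}$ of $\mathcal H^m$. Thus $U^Tv\in E_i+\R g_{i+1}$.

By induction, every element of $E_i$ can be written as $z'+\sum_{j\le i}P_jg_j$, where $z'\in W_i^K$ and the $P_j$ are linear maps of $\mathcal H$. Indeed, the next query has this form with $z'\in W_i^K$ and one more Gaussian term. The matrices $M_1,M_2,\dots$ preserve $W_i^K$. For $M_0$ we set $W_{i+1}=W_i+\R Xw_i$, where $w_i$ is the first component of $z'$.

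Stack $g_1,\dots,g_q$ into a matrix with $q\dim\mathcal H$ rows. Let $\xi$ be its first column and $\Xi$ the matrix of its other columns. As $m\to\infty$, we have $\Xi\Xi^T/m\to I$ in probability, while the law of $\xi$ is fixed. So $\Xi\Xi^T\succeq|\xi|^2I$ with probability at least $0.9$ for large $m$. On this event, $\|P\Xi\|_F\ge|P\xi|$ for every $P=(P_1,\dots,P_q)$. Each $f\in\mathcal Q$ then satisfies
\[
|f-z|^2=|z'-z+P\xi|^2+\|P\Xi\|_F^2\ge\tfrac12|z'-z|^2.\qedhere
\]
\end{proof}

\subsection{A quartic test problem}

The constants $L,D\ge1$ and $\alpha\in(0,1]$ will be absolute. The integer $N$ and an amplitude $A\le\alpha$ will depend on $\Lambda$. Put
\[
\ell=\sqrt{\Lambda/C_0},\qquad T=8LN,\qquad S=\ell/\sqrt T,
\]
and assume $S\ge2D$. The variables are $Y=(x,b,d,a)\in\R^N\times B^m\times\mathcal D\times\R$, where $\mathcal D$ is a Euclidean space. We call $Y_f=(x,b)$ the fast part. Given a bilinear map $\mathcal C:\R^N\times B^m\to\mathcal D$ with $|\mathcal C(x,b)|\le|x||b|$, define
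\begin{equation}\label{eq:F}
F(Y)=\frac T2\Big(|x|^2+\ip{(I+X)b}{b}\Big)+\frac14|Y|^4-\frac{\sqrt T}{6}\ip{\mathcal C(x,b)}{d}.
\end{equation}
In a direction $Z$, the second derivative of the quartic term is at least $|Y|^2|Z|^2$. That of the cubic term is bounded in modulus by $\sqrt T|Z_f||Y||Z|\le\frac12(T|Z_f|^2+|Y|^2|Z|^2)$. Therefore $F$ is convex, and more precisely
\begin{equation}\label{eq:convex}
\ip{\nabla^2F(Y)Z}{Z}\ge\tfrac T2|Z_f|^2.
\end{equation}
Set $\Lambda V(y)=\ell^{-2}F(\ell y)$. Its quadratic, cubic and quartic parts have norm $\bigo(\ell^2)$. We fix $C_0$ so that the derivatives of $V$ of orders $2,3,4$ are bounded by $1/2$ for $|y|\le4$. Let $\Psi(y)$ be the last coordinate of $y$, with gradient $e_a$. For $Y=\ell y$, equations \eqref{eq:P} and \eqref{eq:costate} become
\[
\dot Y=-\nabla F(Y)+\ell u,\qquad\dot p=\nabla^2F(Y)p,\qquad Y(0)=0,\quad p(1)=e_a.
\]

The control is a train of $N$ pulses. Fix a smooth function $\chi\ge0$ supported in $(0,1)$, and let
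\[
\phi_\lambda(\tau)=\int_{-\infty}^\tau e^{-(1+\lambda)(\tau-\sigma)}\chi(\sigma)\,d\sigma.
\]
We normalize $\chi$ by $\int\phi_0^2=1$. Note that $\phi_\lambda(\tau)=0$ for $\tau\le0$, and that $0\le\phi_\lambda(\tau)\le Ce^{-\tau}/(1+\lambda)$. Take
\begin{equation}\label{eq:control}
\ell u(t)=AT\sum_{j=1}^N\chi(Tt-jL)\,(e_j,e_j,0,0)+\alpha e_a.
\end{equation}
All pulses are over by $t=1/4$. With only the quadratic part of $F$, the fast variables would be
\[
\bar x(t)=A\sum_j\phi_0(Tt-jL)e_j,\qquad \bar b(t)(\lambda)=A\sum_j\phi_\lambda(Tt-jL)e_j,
\]
and both are bounded by $CA$. Define $\Gamma_j(t)\in B$ by $\int_0^t\bar x_j\bar b=A^2T^{-1}\Gamma_j(t)$. Its $k$th component at $\lambda$ satisfies
\begin{equation}\label{eq:entries}
0\le\int_0^{Tt}\phi_0(\tau-jL)\,\phi_\lambda(\tau-kL)\,d\tau\le\frac{Ce^{-L|j-k|}}{1+\lambda}.
\end{equation}
For $t\ge1/2$, $k=j$ and $\lambda=0$, the integral is $1+\bigo(e^{-L})$. Hence $|\Gamma_j(t)-\Pi_j|\le C(e^{-L}+D^{-2})$ for $t\ge1/2$. We fix $L$ and $D$ so that this is at most $1/24$. The same bound holds for the weighted means
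\[
\Gamma_j:=\frac{24}{5}\int_{1/2}^1\int_t^12t'\,\Gamma_j(t')\,dt'\,dt.
\]
By Lemma~\ref{lem:sum}, every Krylov space $W$ of length at most $NS/(4D)$ therefore satisfies
\begin{equation}\label{eq:far}
\sum_j\dist(\Gamma_j,W)^2\ge N/576.
\end{equation}
To leading order, the slow variable $d$ will be
\[
\bar d(t):=\frac{\sqrt T}{6}\int_0^t\mathcal C(\bar x,\bar b)=\frac{A^2}{6\sqrt T}\sum_j\mathcal C(e_j,\Gamma_j(t)).
\]
The next lemma shows that the costate $p=(p_x,p_b,p_d,p_a)$ reveals this quantity.

\begin{lemma}\label{lem:read}
Suppose that $|\bar d(t)|\le C\alpha^2$ on $[0,1]$, and that $T$ is large enough depending on $\alpha$. Then, with absolute implied constants,
\[
\int_{1/2}^1p_b\,dt=\bigo(\alpha^4),\qquad
\int_{1/2}^1p_d\,dt=-\frac{5\alpha A^2}{144\sqrt T}\sum_j\mathcal C(e_j,\Gamma_j)+\bigo(\alpha^4).
\]
\end{lemma}

\begin{proof}
The curve $\bar Y=(\bar x,\bar b,\bar d,\alpha t)$ has norm $\bigo(\alpha)$ and satisfies
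\[
\dot{\bar Y}+\nabla F(\bar Y)-\ell u=|\bar Y|^2\bar Y+\mathcal R.
\]
The term $\mathcal R$ comes from the cubic part of $F$. It has only fast components, and $|\mathcal R|\le C\sqrt T\alpha^3$. For $Z=Y-\bar Y$, inequality \eqref{eq:convex} gives
\[
\tfrac12\tfrac{d}{dt}|Z|^2\le-\tfrac T2|Z_f|^2+|\mathcal R||Z_f|+C\alpha^3|Z|\le C\alpha^6+|Z|^2.
\]
Thus $Y=\bar Y+\bigo(\alpha^3)$. In particular $|Y|\le C\alpha$ and $ad=\alpha t\bar d+\bigo(\alpha^4)$.

For $t\ge1/4$ the fast variables are unforced, and for large $T$,
\[
\tfrac12\tfrac{d}{dt}|Y_f|^2\le-T|Y_f|^2+\tfrac13\sqrt T|d||x||b|\le-\tfrac T2|Y_f|^2.
\]
So $|Y_f|\le Ce^{-T/8}$ on $[1/2,1]$. On this interval, with $Y_s=(0,0,d,a)$, every vector $Z$ with $Z_f=0$ satisfies
\[
\nabla^2F(Y)Z=|Y|^2Z+2\ip{Y}{Z}Y_s+\bigo\big(\sqrt Te^{-T/8}|Z|\big).
\]
Let $\bar p(t)=e_a-\int_t^1(|Y|^2e_a+2aY_s)$. Then $\bar p_f=0$ and $\bar p=e_a+\bigo(\alpha^2)$. For large $T$, the function $\bar p$ thus solves the costate equation on $[1/2,1]$ with a defect $\bigo(\alpha^4)$. That equation is nonexpansive backward in time, so $p=\bar p+\bigo(\alpha^4)$. Hence
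\[
p_b(t)=\bigo(\alpha^4),\qquad p_d(t)=-\alpha\int_t^12t'\bar d(t')\,dt'+\bigo(\alpha^4).
\]
Integrating over $[1/2,1]$ gives the claim.
\end{proof}

\subsection{Randomized and deterministic algorithms}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We take $A=\alpha$ against randomized algorithms and $A=\alpha T^{-1/4}$ against deterministic ones. Let $N$ be the largest integer for which
\[
AT^{r+1}\le\kappa_r\ell,
\]
where $\kappa_r>0$ is so small that the control \eqref{eq:control} satisfies $|u^{(i)}|\le1$ for $i\le r$. Then $T$ is of order $\Lambda^{1/(2r+2)}$ in the randomized case, and of order $\Lambda^{2/(4r+3)}$ in the deterministic case. Both $T$ and $S$ tend to infinity with $\Lambda$, and $NS=\ell\sqrt T/(8L)$ has the order stated in (a). It is therefore enough to show that an algorithm with $q$ evaluations fails when
\begin{equation}\label{eq:q}
2q+1\le NS/(4D).
\end{equation}
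We use that $\|\tilde p-p\|_{L^2}\ge|\int_{1/2}^1(\tilde p-p)\,dt|$.

\smallskip
\emph{Randomized algorithms.} Take $\mathcal D=(B^m)^N$ and $\mathcal C(x,b)=(x_1b,\dots,x_Nb)$. By \eqref{eq:entries}, $|\bar d|\le C\alpha^2\sqrt{N/T}\le C\alpha^2$, so Lemma~\ref{lem:read} applies. The pair $(b,d)$ lies in $\mathcal H^m$ with $K=N+1$. Rotate these variables, in both $V$ and $u$, by a uniformly random orthogonal map $U$. The problem stays in the required class, and its control is determined by $Ue_1,\dots,Ue_N$.

The potential depends on $(b,d)$ only through its norm and the quadratic forms $\ip{Xb}{b}$, $|b|^2$ and $\ip{b}{d_j}$. These forms are given by matrices of the type $M_i$. One evaluation can thus be simulated by two queries of Lemma~\ref{lem:haar}, one for the point and one for the direction. We count the $(b,d)$ part of $\int_{1/2}^1\tilde p$ as a last query.

By Lemma~\ref{lem:read}, the $(b,d)$ part of $\int_{1/2}^1p$ is, before rotation, within $C\alpha^4$ of
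\[
z=-\frac{5\alpha^3}{144\sqrt T}\,(0,\Gamma_1,\dots,\Gamma_N)\in\mathcal H.
\]
By Lemma~\ref{lem:haar}, \eqref{eq:far} and \eqref{eq:q}, the error is at least $c\alpha^3\sqrt{N/T}-C\alpha^4$ with probability at least $0.9$. By Fubini's theorem, there is a fixed $U$ for which this holds with probability at least $0.9$ over the randomness of the algorithm.

\smallskip
\emph{Deterministic algorithms.} Take $\mathcal D=\R^{2q+2}$, and first run the algorithm on the problem with $\mathcal C=0$. Rotate only the variable $b$, and apply Lemma~\ref{lem:haar} with $K=1$. Fix a rotation for which its conclusion holds, and use the coordinates before rotation. Let $Q$ be the orthogonal projector of $B^m$ onto the complement of the span of the $b$-components of all evaluation points and directions. By \eqref{eq:far},
\[
\sum_j|Q\Gamma_j|^2\ge cN.
\]
Choose a unit vector $\omega\in\mathcal D$ orthogonal to the $d$-components of these $2q$ vectors and of $\int_{1/2}^1\tilde p$. By \eqref{eq:entries} and Schur's test, $|\sum_jx_j\Gamma_j|\le C_1|x|$ for an absolute constant $C_1$. We may therefore replace $\mathcal C=0$ by
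\[
\mathcal C(x,b)=C_1^{-1}\Big\langle Qb,\sum_jx_j\Gamma_j\Big\rangle\,\omega.
\]
The new cubic term and its gradient vanish on the subspace $\{Qb=0,\ \ip{\omega}{d}=0\}$. Hence so does its Hessian applied to directions in this subspace. The subspace contains all evaluation points and directions, so the algorithm receives the same answers and returns the same $\tilde p$.

By \eqref{eq:entries}, $|\bar d|\le CA^2N/\sqrt T\le C\alpha^2$. Lemma~\ref{lem:read} now gives
\[
\Big\langle\omega,\int_{1/2}^1(\tilde p_d-p_d)\,dt\Big\rangle
=\frac{5\alpha^3}{144\,C_1T}\sum_j|Q\Gamma_j|^2+\bigo(\alpha^4)\ge c\alpha^3\frac NT-C\alpha^4.
\]

The ratio $N/T=1/(8L)$ is an absolute constant. We fix $\alpha$ so small that both lower bounds on the error are positive, and we call the smaller one $3\eps_0$. This proves (a).

\smallskip
\emph{Constant controls.} We let an extra variable act as a clock. Take the randomized construction with $r=2$, whose exponent is $7/12$, and write $u=u_f+(\alpha/\ell)e_a$. Put $\theta(t)=(1-e^{-t})/2$. Define $w$ by $w(\theta(t))=u_f(t)$, extended by zero. Then $|w^{(i)}|\le C\kappa_2T^{i-2}$ for $i\le4$. We take $\kappa_2$ so small that $|w''|\le1/8$, and set
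\[
\Lambda\hat V(\theta,y)=\Lambda V(y)+\tfrac12\theta^2-\ip{w(\theta)}{y}.
\]
By \eqref{eq:convex}, on the ball of radius $4$ the Hessian of this function in a direction $(\vartheta,Z)$ is at least
\[
\tfrac12\vartheta^2-2|w'||\vartheta||Z_f|+\tfrac T2|Z_f|^2,
\]
which is nonnegative for large $T$. The added terms have derivatives $\bigo(T^2)=o(\Lambda)$ up to order four. So $\hat V$, with the constant control $(1/2,(\alpha/\ell)e_a)$ and the same $\Psi$, is admissible.

The curve $(\theta(t),y(t))$ solves the new state equation with a defect $|\ip{w'}{y}|\le C/(T\ell)$. It is thus within $C/(T\ell)$ of the new state. Along this curve, $(0,p)$ solves the new costate equation with a defect $|\ip{w'}{p}|\le C/T$. By Lemma~\ref{lem:sens}, applied to the extension of Section~\ref{sec:flows}, the new costate is $(0,p)+\bigo(1/T)$. Since $w$ is determined by $u$, an evaluation of $\hat V$ takes one evaluation of $V$. An algorithm with error $\eps_0$ for constant controls would therefore give one with error below $3\eps_0$ for the original problems. This proves (b).
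\end{proof}

\begin{remark}
The bounds in (a) also apply to the costate at an optimum, provided the control is strongly penalized. For the quartic problems above, let $u^*$ minimize $w\mapsto J(w)+\frac\beta2\|w-u\|_{L^2}^2$ with $\beta\ge1$, and let $p^*$ be its costate. Then $u^*=u-p^*/\beta$ and $|p^*|\le1$, so the two states differ by at most $1/\beta$. Lemma~\ref{lem:sens} gives $|p^*-p|\le\eps_0$ when $\beta\ge C\sqrt\Lambda/\eps_0$. For such $\beta$, computing $p^*=\beta(u-u^*)$ within $\eps_0$ requires the same numbers of evaluations.
\end{remark}

\end{document}
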